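# Spread Replaces Margin: Optimal Generalization Bounds for Non-decomposable Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for boosting with non-decomposable metrics divide the Rademacher complexity of the base learners by a margin. This paper finds the best guarantee that can be stated in terms of that complexity and the training scores. It covers every monotone Lipschitz metric, and it is optimal at every distribution of scores, up to a factor $1+\varepsilon$ in the complexity and a root-$n$ remainder. For the area under the ROC curve, the inverse margin is replaced by the empirical density of the scores. For evenly spread combinations of stumps, this improves the rate from $n^{-1/4}$ to $n^{-1/2}$. The same improvement holds for precision at $k$ with a fixed margin, under no condition on the scores. The main tool is a Dvoretzky–Kiefer–Wolfowitz inequality for function classes.

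## 1 INTRODUCTION

Boosted scores are often judged by metrics that are not averages over examples, such as the area under the ROC curve (AUC), the Kolmogorov–Smirnov statistic (KS) and precision at $k$ (P@k). Csillag et al. (2022) developed a margin theory for these three metrics to support their ExactBoost algorithm.

Let $(X_i,y_i)_{i=1}^n$ be iid from a distribution $\mathcal D$ on $\mathbb R^p\times\{0,1\}$. Write $\mathcal D_y$ for the law of $X$ given the label $y$, $n_y$ for the size of class $y$, and $n_*=\min\{n_0,n_1\}$. A score $S$ is a convex combination of base learners from a class $\mathcal H$ of $[-1,1]$-valued functions. Let $\mathcal R_{m,y}(\mathcal H)$ be the Rademacher complexity of $\mathcal H$ on $m$ draws from $\mathcal D_y$. With $(X,X')\sim\mathcal D_1\times\mathcal D_0$, the AUC loss and its sample version at margin $\theta$ are

$$\mathrm{AUC}(S)=\Pr\{S(X)\le S(X')\},\qquad \widehat{\mathrm{AUC}}_\theta(S)=\frac1{n_0n_1}\sum_{y_i=1}\sum_{y_j=0}\mathbf 1_{[S(X_i)-S(X_j)\le\theta]}.$$

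Theorem 1 of Csillag et al. states that, for fixed $\theta>0$, with probability at least $1-\delta$, all scores satisfy

$$\mathrm{AUC}(S)\le\widehat{\mathrm{AUC}}_\theta(S)+\frac4\theta\big(\mathcal R_{n_*,0}(\mathcal H)+\mathcal R_{n_*,1}(\mathcal H)\big)+\sqrt{\frac{2\log(1/\delta)}{n_*}}.\tag{1}$$

When the classes overlap, a margin $\theta$ typically raises the training loss by an amount of order $\theta$. The best choice of $\theta$ in (1) then leaves a gap of order $n_*^{-1/4}$.

This loss in the rate can be avoided. The factor $1/\theta$ allows for the possibility that moving one score by $\theta$ carries it past the whole opposite class. If the scores are spread out, such a move reverses few pairs. To exploit this, one needs to bound the total distance that scores can travel between sample and population. That distance turns out to be twice the Rademacher complexity.

The paper contributes:

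- an AUC bound in which each complexity is multiplied by the largest fraction of opposite-class scores in a window of length $\theta$;
- AUC, KS and P@k bounds that hold for all margins at once, with optimal leading constants and with no $n^{-1/4}$ term for P@k;
- a bound for all monotone Lipschitz metrics, with a converse at every distribution of scores;
- a lower bound showing that the new AUC rate is attained by stumps.

**Related Work.** Bound (1) builds on Koltchinskii and Panchenko (2002). Other margin bounds for ranking and for accuracy at the top are due to Rudin and Schapire (2009) and Boyd et al. (2012). The margin-free AUC bounds of Agarwal et al. (2005) and Clémençon et al. (2008) use the combinatorial complexity of the final class, which grows with the number of boosting rounds.

For misclassification error over finite or VC base classes, much sharper margin bounds are known (Gao and Zhou, 2013; Høgsgaard and Larsen, 2025; Larsen and Schalburg, 2025; Høgsgaard, 2026). They gain when the training loss is near zero, and they are not superseded here in that regime. At a constant training loss they do not improve on the order $\theta^{-1}n^{-1/2}$.

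The closest technical results concern composition with all $\lambda$-Lipschitz functions. For a class with range $[-B,B]$ and complexity $\mathcal R$, Chu and Raginsky (2023) bound the complexity of the composition by $C\lambda(\mathcal R+B/\sqrt n)$, removing a logarithm from Golowich et al. (2018). Boedihardjo (2024) proves related bounds for max-sliced Wasserstein distances. Inserting the Chu–Raginsky bound into the transport argument below would give a form of Theorem 1 with unspecified constants and a margin-dependent remainder. For monotone functions into $[0,1]$, Lemma 3 lowers $C$ to $1+\varepsilon$ and removes $\lambda$ and $B$ from the remainder. Matching the converse requires both changes. The proof uses the replacement argument of Maurer (2016).

Bartl and Mendelson (2023) obtain a uniform Dvoretzky–Kiefer–Wolfowitz (DKW) inequality in the supremum norm, under density and increment assumptions that are not made here. Transport in feature space, rather than between scores, has been used for robust AUC maximization (Ma and Lejeune, 2020) and for classification margins (Chuang et al., 2021).

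**Organization.** Section 2 presents the inequality on which the upper bounds rest. Section 3 states those bounds, Section 4 gives the matching lower bounds, and Section 5 lists what remains open. Proofs are in the Supplementary Material.

## 2 OVERVIEW OF THE METHOD

Let $Z_1,\dots,Z_m$ be iid, and let $\mathcal G$ be a uniformly bounded class of real functions. Its Rademacher complexity is

$$\mathcal R_m(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_{i=1}^m\sigma_ig(Z_i),$$

where the $\sigma_i$ are independent uniform signs. For measurability, every class is assumed to have a countable subclass that approximates each member pointwise. Let $F_g$ and $\widehat F_g$ be the population and sample distribution functions of $g(Z)$.

For a single $g$, the DKW inequality keeps $F_g$ within a band of width $O(m^{-1/2})$ around $\widehat F_g$. If $g$ is chosen using the data, $F_g$ may rise above the band. The area by which it does so is controlled.

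**Proposition 1.** *For each $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon\ge1$, depending only on $\varepsilon$ and of order at most $\varepsilon^{-1}\sqrt{\log(2/\varepsilon)}$, such that for $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_{g\in\mathcal G}\int_{\mathbb R}\Big(F_g(t)-\widehat F_g(t)-\sqrt{\tfrac{\log(1/\delta)}{2m}}-\tfrac{C_\varepsilon}{\sqrt m}\Big)_+dt\le(2+\varepsilon)\,\mathcal R_m(\mathcal G).$$

The area between two distribution functions is the cost of transporting one law to the other. Proposition 1 therefore gives one transport budget that all thresholds share. Earlier margin arguments in effect spend the whole budget at each threshold separately.

## 3 THEORETICAL RESULTS

**Notation.** Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Except for P@k, probabilities are conditional on the class sizes $n_0,n_1\ge1$. For $y\in\{0,1\}$, set

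$$r_y=(2+\varepsilon)\mathcal R_{n_y,y}(\mathcal H),\qquad \eta_y=\sqrt{\frac{\log(2/\delta)}{2n_y}}+\frac{C_\varepsilon}{\sqrt{n_y}},\qquad\eta=\eta_0+\eta_1.$$

Given $S$, let $F_y$ and $\widehat F_y$ be the population and sample distribution functions of the *signed score* $(2y-1)S(X)$ in class $y$. Write $F=(F_0,F_1)$ and $\widehat F=(\widehat F_0,\widehat F_1)$. Sample frequencies are denoted by $\widehat{\Pr}$ overall and by $\widehat{\Pr}_y$ within class $y$. The letters $c,C$ denote positive universal constants.

Stumps are the functions $\pm\mathbf 1_{[X_{(j)}\le\xi]}\pm\mathbf 1_{[X_{(j)}>\xi]}$. Their complexity on $m$ points is $O(\sqrt{\log(2p)/m})$ (Csillag et al., 2022, Proposition 3).

### 3.1 Result for AUC loss

The spread of the training scores is measured by

$$\widehat\omega_y=\widehat\omega_y(S,\theta)=\max_t\widehat{\Pr}_y\{t\le S(X)\le t+\theta\}\le1.$$

**Theorem 1.** *With probability at least $1-\delta$, for all scores $S$ and all $\theta>0$,*

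$$\mathrm{AUC}(S)\le\widehat{\mathrm{AUC}}_\theta(S)+\frac1\theta\min\Big\{r_0+r_1,\ \big(\sqrt{\widehat\omega_0r_1}+\sqrt{\widehat\omega_1r_0}\big)^2\Big\}+\eta.$$

The first term in the minimum lowers the constant in (1) from $4$ to $2+\varepsilon$, and evaluates each complexity at its own class size. For fixed $\varepsilon$ and $\delta\le1/2$, the remainder $\eta$ has the same order as the last term of (1).

The second term changes the rate, because $\widehat\omega_y/\theta$ is an empirical density and can stay bounded as $\theta$ shrinks. Suppose that $\widehat\omega_0,\widehat\omega_1\le\beta\theta$ at $\theta=n_*^{-1/2}$, a condition that can be checked on the training set. Then $\widehat{\mathrm{AUC}}_\theta\le\widehat{\mathrm{AUC}}_0+\beta\theta$. For stumps, and any number of boosting rounds, Theorem 1 gives

$$\mathrm{AUC}(S)\le\widehat{\mathrm{AUC}}_0(S)+C\beta\sqrt{\frac{\log(2p)}{n_*}}+C\sqrt{\frac{\log(2/\delta)}{n_*}}.\tag{2}$$

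No margin appears in (2).

For comparison, suppose also that $\widehat{\mathrm{AUC}}_\theta-\widehat{\mathrm{AUC}}_0\ge c\theta$ for $n_*^{-1/2}\le\theta\le1$, as when both classes are spread evenly over a common interval. Stumps have complexity at least $c\,n_*^{-1/2}$. The right side of (1) therefore exceeds $\widehat{\mathrm{AUC}}_0$ by at least a constant times $n_*^{-1/4}$, whichever $\theta$ is used.

### 3.2 Result for KS loss

The population and margin-adjusted KS losses are

$$\mathrm{KS}(S)=\inf_t\Big(\Pr_{\mathcal D_1}\{S\le t\}+\Pr_{\mathcal D_0}\{S>t\}\Big),\qquad\widehat{\mathrm{KS}}_\theta(S)=\min_t\Big(\widehat{\Pr}_1\{S\le t+\theta\}+\widehat{\Pr}_0\{S>t\}\Big).$$

**Theorem 2.** *With probability at least $1-\delta$, for all scores $S$ and all $\theta>0$,*

$$\mathrm{KS}(S)\le\widehat{\mathrm{KS}}_\theta(S)+\frac{r_0+r_1}\theta+\eta.$$

The corresponding complexity term in Csillag et al. (2022, Theorem 2) is $\frac8\theta\sum_y(\mathcal R_{n_y,y}(\mathcal H)+n_y^{-1/2})$. The constant $8$ becomes $2+\varepsilon$, and $n_y^{-1/2}$ is no longer divided by $\theta$.

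### 3.3 Result for P@k loss

For $\alpha\in(0,1)$, let $t_\alpha=\inf\{t:\Pr\{S(X)\le t\}\ge1-\alpha\}$, and let $\widehat t_\alpha$ be its sample analogue. Define

$$\mathrm{P@k}(S)=1-\Pr\{y=1,\,S\ge t_\alpha\},\qquad\widehat{\mathrm{P@k}}_\theta(S)=1-\widehat{\Pr}\{y=1,\,S\ge\widehat t_\alpha+\theta\}.$$

**Theorem 3.** *With probability at least $1-\delta$, for all scores $S$, all $\theta>0$ and all $\alpha\in(0,1)$,*

$$\mathrm{P@k}(S)\le\widehat{\mathrm{P@k}}_\theta(S)+\frac{(2+\varepsilon)\mathcal R_n(\mathcal H)}\theta+\sqrt{\frac{\log(1/\delta)}{2n}}+\frac{C_\varepsilon}{\sqrt n}.$$

Theorem 3 of Csillag et al. (2022) has an additive term $\bar\eta_n\ge2(\mathcal R_n(\mathcal H)+n^{-1/2})^{1/2}$ and requires $\theta>2\bar\eta_n$. It can never certify a gap below $n^{-1/4}$. The bound above is of order $\theta^{-1}\sqrt{\log(2p)/n}$ for stumps, allows every margin, and does not involve the class sizes.

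### 3.4 General losses

Consider a loss $L(F_0,F_1)$ defined on pairs of compactly supported laws of signed scores. Call it *$\Lambda$-regular* if, for all $a_0,a_1\ge0$,

$$G_y\le F_y+a_y\ \text{ pointwise for }y=0,1\quad\Longrightarrow\quad L(G)\le L(F)+\Lambda(a_0+a_1).$$

Equivalently, $L$ is monotone and is Lipschitz in the supremum norm. The AUC loss $\int F_1(-s)\,dF_0(s)=\int F_0(-s)\,dF_1(s)$ is $1$-regular, as one sees by changing one argument at a time. So are the KS loss and the partial AUC loss $\int\min\{\alpha,F_0(-s)\}\,dF_1(s)$.

For a budget $r=(r_0,r_1)$, the worst loss reachable from $F$ is

$$L^{r}(F)=\sup\Big\{L(G):\ G_y\ge F_y,\ \int(G_y-F_y)\le r_y\ \text{ for }y=0,1\Big\},$$

where the $G_y$ range over distribution functions of laws on $[-1,1]$.

**Theorem 4.** *With probability at least $1-\delta$, for all scores $S$, all $\Lambda$ and all $\Lambda$-regular losses,*

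$$L(F)\le L^{r}(\widehat F)+\Lambda\eta.\tag{3}$$

*Suppose in addition that $L$ is unchanged when a constant is added to $S$. Let $\widehat L_\theta(S)$ be the sample loss after the scores of class 1 are lowered by $\theta$. Then, on the same event and for all $\theta>0$,*

$$L(F)\le\widehat L_\theta(S)+\frac\Lambda\theta(\sqrt{r_0}+\sqrt{r_1})^2+\Lambda\eta.$$

The second statement justifies the margin adjustment used by ExactBoost for this whole family of losses.

## 4 LOWER BOUNDS

Fix $n_0$, $n_1$, $\delta$, a $\Lambda$-regular loss $L$ and levels $\rho=(\rho_0,\rho_1)$. Call a measurable function $B(\widehat F)$ of the training scores a *valid bound* if it has the following property. Whenever $\mathcal D$ and $\mathcal H$ satisfy $\mathcal R_{n_y,y}(\mathcal H)\le\rho_y$ for $y=0,1$, with probability at least $1-\delta$ all scores obey $L(F)\le B(\widehat F)$.

By Theorem 4, $L^{(2+\varepsilon)\rho}(\widehat F)+\Lambda\eta$ is valid. No valid bound is much smaller, however the training scores are distributed.

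**Theorem 5.** *Let $B$ be a valid bound, and let $F_0^*,F_1^*$ be any laws on $[-1,1]$. If $\widehat F_y$ is formed from $n_y$ independent draws from $F^*_y$, independently for $y=0,1$, then with probability at least $1-2\delta$,*

$$B(\widehat F)\ge L^{2\rho}(\widehat F)-\Lambda\eta.$$

The same construction settles the constants in the explicit bounds.

**Proposition 2.** *Theorems 1–3 become false if $2+\varepsilon$ is replaced by a constant smaller than $2$, even if the remainders are replaced by arbitrary terms that vanish as the sample sizes grow. In Theorem 1 this applies to each term of the minimum. With constant $2$, the second term is asymptotically attained by uniformly distributed training scores.*

These two results use specially built base classes. The order of Theorem 1 is also correct for stumps.

**Proposition 3.** *There are universal constants $c,C>0$ with the following property. Let $0<C\theta\le\omega\le1$, $p\ge\theta^{-16}$ and $n_0\ge n_1\ge\theta^{-2}\log p$. For some $\mathcal D$, with probability at least $1/2$, there is a convex combination $S$ of stumps with $\widehat\omega_0,\widehat\omega_1\le\omega$ and*

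$$\mathrm{AUC}(S)\ge\widehat{\mathrm{AUC}}_\theta(S)+c\,\frac\omega\theta\sqrt{\frac{\log p}{n_1}}.$$

## 5 CONCLUSION

Up to ordinary sampling error, a Rademacher complexity $\mathcal R$ guarantees that signed scores deteriorate by at most about $2\mathcal R$ in transport distance. For regular losses it guarantees nothing more. This yields sharp bounds for AUC, KS and P@k, and shows that spread-out scores need no margin to generalize in AUC.

Two questions remain. The constant $C_\varepsilon$ has not been optimized, so no numerical gain is claimed for small samples. For VC base classes, it would be useful to combine the factor $\widehat\omega_y$ with the fast rates available at small training loss.

# Supplementary Material

## A Proofs and technical results

### A.1 Technical results

The following standard facts are used; see Boucheron et al. (2013).

**(F1) Symmetrization.** The expected supremum over $\mathcal G$ of the sample mean minus the population mean is at most $2\mathcal R_m(\mathcal G)$.

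**(F2) Bounded differences.** Suppose $Y$ is a function of independent variables, and changing the $i$th changes $Y$ by at most $c_i$. With $v=\sum c_i^2$, one has $\mathbb Ee^{Y-\mathbb EY}\le e^{v/8}$, $\operatorname{Var}Y\le v/4$ and $\Pr\{Y>\mathbb EY+u\}\le e^{-2u^2/v}$ for $u>0$.

**(F3) Rademacher suprema.** If $Y=\sup_{v\in V}\langle\sigma,v\rangle$ and $\|v\|_2\le\ell$ on $V$, then $\Pr\{Y>\mathbb EY+u\}\le e^{-u^2/(8\ell^2)}$ for $u>0$. By a union bound, the expected maximum of $N$ such variables exceeds their largest mean by at most $C\ell\sqrt{\log(eN)}$.

**(F4) Fourth moments.** Hölder's inequality gives $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}$. In particular, $\mathbb E|\langle\xi,u\rangle|\ge\|u\|_2/\sqrt3$ for four-wise independent uniform signs $\xi$.

Let $\Phi$ be the set of nondecreasing $1$-Lipschitz functions $\mathbb R\to[0,1]$. Functions act on vectors coordinatewise. For nonempty bounded $T\subset\mathbb R^m$, put $b(T)=\mathbb E\sup_{t\in T}\langle\sigma,t\rangle$.

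#### A.1.1 Comparison and partition lemmas

The first lemma is the replacement argument of Maurer (2016).

**Lemma 1.** *Let $a_1,\dots,a_m$ be real functions on a finite set. Let $\Psi_1,\dots,\Psi_m$ be independent integrable random functions on that set, with $-\Psi_i$ distributed as $\Psi_i$. If $|a_i(u)-a_i(v)|\le\mathbb E|\Psi_i(u)-\Psi_i(v)|$ for all $i,u,v$, then*

$$\mathbb E\max_u\sum_i\sigma_ia_i(u)\le\mathbb E\max_u\sum_i\Psi_i(u).$$

*Proof.* For any fixed function $f$,

$$\begin{aligned}2\,\mathbb E\max_u\big(\sigma_ia_i(u)+f(u)\big)&=\max_{u,v}\big(a_i(u)-a_i(v)+f(u)+f(v)\big)\\&\le\mathbb E\max_{u,v}\big(|\Psi_i(u)-\Psi_i(v)|+f(u)+f(v)\big)\\&=2\,\mathbb E\max_u\big(\Psi_i(u)+f(u)\big).\end{aligned}$$

The last step drops the absolute value by exchanging $u$ and $v$, then uses the symmetry of $\Psi_i$. Apply this for $i=1,\dots,m$ in turn, conditioning on the other summands. □

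A special case is the contraction inequality: $b(w(T))\le\lambda\,b(T)$ for a single $\lambda$-Lipschitz function $w$.

The next lemma divides $\Phi$ into cells whose oscillation has an envelope that is both small and slowly varying.

**Lemma 2.** *Fix $t^0\in\mathbb R^m$ and integers $k,M\ge1$. There is a partition of $\Phi$ into at most $(4Mk^4)^k$ cells such that each cell $A$ has a $(1/M)$-Lipschitz function $w_A\ge0$ with*

$$|\phi-\psi|\le w_A\ \text{ on }\mathbb R\ \text{ for all }\phi,\psi\in A,\qquad\|w_A(t^0)\|_2\le3\sqrt m/k.$$

*Proof.* Let $Q$ consist of the empirical quantiles of $t^0_1,\dots,t^0_m$ at levels $\ell/k^3$, for $1\le\ell\le k^3$. An interval disjoint from $Q$ contains $t_i^0$ for at most $m/k^3$ indices $i$.

Cut $[-\infty,\infty]$ at the points $q+\ell/k$, for $q\in Q$ and integers $|\ell|\le Mk$, assigning each cut point to the piece on its right. There are at most $4Mk^4$ pieces. Call a piece *long* if its length exceeds $1/k$. A long piece lies at distance at least $M$ from $Q$.

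For $1\le a\le k$, let $\tau_a(\phi)=\inf\{s:\phi(s)\ge a/k\}\in[-\infty,\infty]$. Thus $\phi(s)\ge a/k$ exactly when $s\ge\tau_a(\phi)$. Put two functions in the same cell if, for every $a$, their values of $\tau_a$ lie in the same piece $I_a$. This gives the stated number of cells.

For a cell $A$, let $B_A$ be the union of the long pieces among $I_1,\dots,I_k$, and set

$$w_A(s)=\frac2k+\Big(1-\frac{\operatorname{dist}(s,B_A)}M\Big)_+.$$

The second term is read as zero if $B_A$ is empty. It is at most $1$, and it vanishes outside at most $k$ intervals disjoint from $Q$. It is therefore nonzero on at most $m/k^2$ coordinates of $t^0$, which proves the norm bound.

It remains to check the envelope. On $B_A$ it is clear, since $w_A\ge1$ there. Let $s\notin B_A$, let $\phi,\psi\in A$, and put $a=\lfloor k\phi(s)\rfloor$. If $a=0$ or $\tau_a(\psi)\le s$, then $\psi(s)\ge a/k$. Otherwise $\tau_a(\phi)\le s<\tau_a(\psi)$, so $s\in I_a$ and $I_a$ is not long. In that case

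$$\psi(s)\ge\psi(s+1/k)-1/k\ge(a-1)/k.$$

Either way $\phi(s)-\psi(s)\le2/k$. Exchanging $\phi$ and $\psi$ completes the proof. □

#### A.1.2 Contraction over all monotone functions

**Lemma 3.** *For nonempty bounded $T\subset\mathbb R^m$ and $\varepsilon\in(0,1]$,*

$$\mathbb E\sup_{\phi\in\Phi,\,t\in T}\langle\sigma,\phi(t)\rangle\le(1+\varepsilon)\,b(T)+\frac C\varepsilon\sqrt{m\log(2/\varepsilon)}.$$

*Proof.* Since $\sigma$ takes finitely many values, it suffices to treat finite $T$. Write $b=b(T)$ and fix $t^0\in T$. For every $t\in T$ we have $b\ge\frac12\mathbb E|\langle\sigma,t-t^0\rangle|$, so (F4) gives $\|t-t^0\|_2\le4b$.

*Partitions.* Fix an integer $M\ge1$. Let $\mathcal P_0$ be the trivial partition of $\Phi$, with envelope $w\equiv1$. For $j\ge1$, let $\mathcal P_j$ be given by Lemma 2 with parameters $2^j$ and $2^jM$. For all $j\ge0$ and $A\in\mathcal P_j$,

$$b(w_A(T))\le\frac b{2^jM},\qquad\max_{t\in T}\|w_A(t)\|_2\le\frac D{2^j},\qquad\text{where }D=3\sqrt m+\frac{4b}M.\tag{4}$$

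Let $A_j(\phi)$ be the cell of $\mathcal P_j$ containing $\phi$. Fix $J\ge1$, and let $\Phi_J$ contain one function from each cell of $\mathcal P_J$. By (4) and Cauchy–Schwarz, replacing $\Phi$ by $\Phi_J$ changes the supremum by at most $2^{-J}D\sqrt m$.

*Comparison.* Let $\gamma=\varepsilon/2$. Take further independent uniform signs $\xi_{i,j,A'}$, indexed by $i\le m$, $0\le j<J$ and $A'\in\mathcal P_{j+1}$. On $\Phi_J\times T$ define

$$\Psi_i(\phi,t)=(1+\gamma)\sigma_it_i+(1+1/\gamma)\sum_{j=0}^{J-1}\xi_{i,j,A_{j+1}(\phi)}\,w_{A_j(\phi)}(t_i).$$

The expected absolute value of a linear combination of independent uniform signs is at least the absolute value of each coefficient. Hence $\Delta:=\mathbb E|\Psi_i(\phi,t)-\Psi_i(\psi,t')|$ satisfies $\Delta\ge(1+\gamma)|t_i-t_i'|$.

Suppose $\phi\ne\psi$. They share a cell at level $0$ but not at level $J$. So for some $j$ they share a cell $A\in\mathcal P_j$ and lie in different cells of $\mathcal P_{j+1}$. The sign $\xi_{i,j,A_{j+1}(\phi)}$ then does not occur in $\Psi_i(\psi,t')$, which gives $\Delta\ge(1+1/\gamma)w_A(t_i)$. Therefore

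$$|\phi(t_i)-\psi(t'_i)|\le w_A(t_i)+|t_i-t_i'|\le\frac{\gamma\Delta}{1+\gamma}+\frac\Delta{1+\gamma}=\Delta.$$

The same conclusion is immediate when $\phi=\psi$. Lemma 1 now yields

$$\mathbb E\max_{\Phi_J\times T}\langle\sigma,\phi(t)\rangle\le(1+\gamma)b+(1+1/\gamma)\sum_{j<J}\mathbb E\max_{A\in\mathcal P_j,\,A'\in\mathcal P_{j+1}}\ \max_{t\in T}\sum_i\xi_{i,j,A'}w_A(t_i).$$

*Summation.* Lemma 2 gives $\log(e|\mathcal P_j||\mathcal P_{j+1}|)\le C2^j(j+1)\log(2M)$. By (4) and (F3), the $j$th expectation is at most

$$\frac b{2^jM}+CD\,2^{-j/2}\sqrt{(j+1)\log(2M)}.$$

Sum over $j$ and let $J\to\infty$. The quantity in the lemma is then at most

$$\Big(1+\frac\varepsilon2\Big)b+\frac C\varepsilon\sqrt{\log(2M)}\Big(\frac bM+\sqrt m\Big).$$

Take $M=\lceil C'\varepsilon^{-4}\rceil$ with $C'$ a large universal constant. The coefficient of $b$ is then at most $1+\varepsilon$, and the remaining term has the stated form. □

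### A.2 Proofs of the main results

*Proof of Proposition 1.* For $\lambda>0$, let

$$Y_\lambda=\sup_{g\in\mathcal G,\,\phi\in\Phi}\Big(\frac1m\sum_i\phi(\lambda g(Z_i))-\mathbb E\phi(\lambda g(Z))\Big).$$

The maps $s\mapsto\phi(\lambda s)$ are exactly the nondecreasing $\lambda$-Lipschitz functions into $[0,1]$. So $Y_\lambda\in[0,1]$ is nondecreasing in $\lambda$.

Fix $R>\mathcal R_m(\mathcal G)$. By (F1) and Lemma 3 with $\varepsilon/4$,

$$\mathbb EY_\lambda\le(2+\varepsilon/2)R\lambda+K/\sqrt m,\qquad K=C\varepsilon^{-1}\sqrt{\log(2/\varepsilon)}.$$

Put $Y=\sup_{\lambda>0}(Y_\lambda-(2+\varepsilon)R\lambda)$. Let $\lambda_j=j/(R\sqrt m)$ and $W_j=\sqrt m\,(Y_{\lambda_j}-\mathbb EY_{\lambda_j})$. Considering $\lambda\in(\lambda_{j-1},\lambda_j]$ for each $j\ge1$ shows that

$$\sqrt m\,Y\le K+3+\sup_{j\ge1}(W_j-\varepsilon j/2).$$

By (F2), $\mathbb Ee^{W_j}\le e^{1/8}$. Jensen's inequality bounds the expectation of the last supremum by

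$$\log\sum_{j\ge1}e^{1/8-\varepsilon j/2}\le\frac18+\log\frac2\varepsilon.$$

Thus $\mathbb EY\le C_\varepsilon/\sqrt m$, where $C_\varepsilon=K+4+\log(2/\varepsilon)$. By monotone convergence this also holds for $R=\mathcal R_m(\mathcal G)$, which is the value used from now on.

Changing one observation changes $Y$ by at most $1/m$. By (F2), with probability at least $1-\delta$,

$$Y\le\zeta:=\sqrt{\frac{\log(1/\delta)}{2m}}+\frac{C_\varepsilon}{\sqrt m}.$$

On this event fix $g$, and let $E=\{t:F_g(t)-\widehat F_g(t)>\zeta\}$. This set is bounded, and we may assume that its Lebesgue measure $|E|$ is positive. The function $s\mapsto|E\cap(-\infty,s)|/|E|$ is nondecreasing, $[0,1]$-valued and $(1/|E|)$-Lipschitz. Using it in the definition of $Y_{1/|E|}$, with Fubini's theorem, gives

$$\frac1{|E|}\int_E(F_g-\widehat F_g)\le Y_{1/|E|}\le\zeta+\frac{(2+\varepsilon)R}{|E|}.$$

Multiplying by $|E|$ and rearranging proves the claim. □

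*Proof of Theorem 4.* Given the class sizes, each class is an iid sample. Taking convex hulls or negating a class preserves its Rademacher complexity. Apply Proposition 1 to each class with $\delta/2$. With probability at least $1-\delta$, all scores satisfy

$$\int(F_y-\widehat F_y-\eta_y)_+\le r_y,\qquad y=0,1.\tag{5}$$

The following deterministic implication holds for pairs $G,H$ of laws on $[-1,1]$ and any budget $r$:

$$\int(G_y-H_y-\eta_y)_+\le r_y\ \text{ for }y=0,1\quad\Longrightarrow\quad L(G)\le L^r(H)+\Lambda\eta.\tag{6}$$

Indeed, $\widetilde G_y=\max\{H_y,G_y-\eta_y\}$ is the distribution function of a law on $[-1,1]$. The pair $\widetilde G$ is feasible for $L^r(H)$, and $G_y\le\widetilde G_y+\eta_y$. Regularity gives (6), and (5) and (6) together give (3).

For the second statement, write $\theta=\theta_0+\theta_1$ with $\theta_y>0$. Restricting (5) to $[t,t+\theta_y]$ shows that

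$$F_y(t)\le\widehat F_y(t+\theta_y)+\eta_y+r_y/\theta_y\quad\text{for all }t.$$

The shifted sample laws correspond to raising class 0 by $\theta_0$ and lowering class 1 by $\theta_1$. By translation invariance their loss is $\widehat L_\theta(S)$. Apply regularity, then optimize the split using

$$\inf_{0<s<1}\Big(\frac a{s}+\frac{a'}{1-s}\Big)=(\sqrt a+\sqrt{a'})^2\qquad(a,a'\ge0).\tag{7}$$

This proves the second statement. □

*Proof of Theorem 1.* Let $L$ be the AUC loss. By (3), it suffices to bound $L(G)$ for each pair $G$ feasible for $L^r(\widehat F)$.

Take independent uniform variables $U_0,U_1$ on $(0,1)$. Using quantile functions, set

$$V_y=\widehat F_y^{-1}(U_y),\qquad D_y=V_y-G_y^{-1}(U_y).$$

Then $D_y\ge0$ and $\mathbb ED_y=\int(G_y-\widehat F_y)\le r_y$. Moreover,

$$L(G)=\Pr\{V_0+V_1\le D_0+D_1\}\le\widehat{\mathrm{AUC}}_\theta(S)+\Pr\{\theta<V_0+V_1\le D_0+D_1\}.$$

Markov's inequality bounds the last probability by $(r_0+r_1)/\theta$.

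For the other bound, fix $s\in(0,1)$ and note that $D_0+D_1\le\max\{D_1/s,\,D_0/(1-s)\}$. Condition on $U_1$. The event $\theta<V_0+V_1\le D_1/s$ is empty unless $D_1/s>\theta$. In that case it confines $V_0$ to an interval of length $D_1/s-\theta$. This interval is covered by

$$\Big\lceil\frac{D_1}{s\theta}-1\Big\rceil\le\frac{D_1}{s\theta}$$

windows of length $\theta$, and $V_0$ falls in each with probability at most $\widehat\omega_0$. Averaging over $U_1$, the event has probability at most $\widehat\omega_0r_1/(s\theta)$.

In the same way, $\theta<V_0+V_1\le D_0/(1-s)$ has probability at most $\widehat\omega_1r_0/((1-s)\theta)$. Add the two bounds and apply (7). □

*Proof of Theorem 2.* Assume (5), and let $t$ attain the minimum in $\widehat{\mathrm{KS}}_\theta(S)$. For every $s\in(t,t+\theta)$,

$$\mathrm{KS}(S)\le F_1(s)+F_0(-s),\qquad\widehat F_1(s)+\widehat F_0(-s)\le\widehat{\mathrm{KS}}_\theta(S).$$

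Subtract, average over $s$, and apply (5). □

*Proof of Theorem 3.* Apply Proposition 1 to the functions $g(x,y)=(2y-1)S(x)+4y$. Their Rademacher complexity is $\mathcal R_n(\mathcal H)$, because the factor $2y-1$ is absorbed by the signs and the term $4y$ contributes zero in expectation.

Write $\Delta=F_g-\widehat F_g$. Since $g\le1$ on class 0 and $g\ge3$ on class 1, for $s>-1$ we have

$$\Delta(-s)=(\Pr-\widehat{\Pr})\{y=0,\,S\ge s\},\qquad\Delta(4+s)=(\widehat{\Pr}-\Pr)\{y=1,\,S>s\}.$$

Let $a=1-\mathrm{P@k}(S)$ and $\widehat a=1-\widehat{\mathrm{P@k}}_\theta(S)$. Take $s\in(\widehat t_\alpha,\widehat t_\alpha+\theta)$, so that $s>-1$.

If $s\ge t_\alpha$, then $\Pr\{y=1,S>s\}\le a$ and $\widehat{\Pr}\{y=1,S>s\}\ge\widehat a$. Hence $\Delta(4+s)\ge\widehat a-a$.

If $s<t_\alpha$, use the quantile properties $\Pr\{S\ge t_\alpha\}\ge\alpha$ and $\widehat{\Pr}\{S\ge s\}\le\alpha$. They give $\Pr\{y=0,S\ge s\}\ge\alpha-a$ and $\widehat{\Pr}\{y=0,S\ge s\}\le\alpha-\widehat a$. Hence $\Delta(-s)\ge\widehat a-a$.

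The points $-s<1$ and $4+s>3$ lie in disjoint ranges, so $\Delta\ge\widehat a-a$ on a set of measure $\theta$. With $\zeta$ the band width in Proposition 1, it follows that $\theta(\widehat a-a-\zeta)\le(2+\varepsilon)\mathcal R_n(\mathcal H)$. □

*Proof of Theorem 5.* Fix a pair $G$ feasible for $L^{2\rho}(F^*)$. One feature suffices. Let $\mathcal D_y$ be uniform on $(y,y+1)$, and for $u\in(0,1)$ define

$$h^+(y+u)=(2y-1)(F_y^*)^{-1}(u),\qquad h^-(y+u)=(2y-1)G_y^{-1}(u).$$

Set both functions to zero elsewhere. Let $\mathcal H$ consist of the functions $h_A$ equal to $h^+$ on $A$ and to $h^-$ off $A$. Here $A$ ranges over finite unions of closed intervals, single points included. Intervals with rational endpoints provide the required countable subclass.

The sample points are almost surely distinct, so $\mathcal H$ can choose between $h^+$ and $h^-$ separately at each of them. Therefore

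$$\mathcal R_{n_y,y}(\mathcal H)=\tfrac12\mathbb E_{\mathcal D_y}|h^+-h^-|=\tfrac12\int(G_y-F^*_y)\le\rho_y.\tag{8}$$

Take $A$ to be the sample itself. The signed training scores of $h_A$ in class $y$ are iid from $F_y^*$, while their population law is $G_y$. Validity gives $\Pr\{B(\widehat F)\ge L(G)\}\ge1-\delta$. The law of $\widehat F$ does not depend on $G$. Letting $L(G)$ increase to its supremum yields

$$\Pr\{B(\widehat F)\ge L^{2\rho}(F^*)\}\ge1-\delta.$$

The DKW inequality (Massart, 1990) states that $\Pr\{\|\widehat F_y-F_y^*\|_\infty>\eta_y\}\le2e^{-2n_y\eta_y^2}$. This is at most $\delta/2$ because $C_\varepsilon\ge1$. Outside these two events, any pair $G'$ feasible for $L^{2\rho}(\widehat F)$ satisfies $\int(G'_y-F_y^*-\eta_y)_+\le2\rho_y$. By (6), $L^{2\rho}(\widehat F)\le L^{2\rho}(F^*)+\Lambda\eta$. A union bound completes the proof. □

*Proof of Proposition 2.* Use the preceding construction, and fix $\tau\in(0,1/2)$. Let $F_0^*=G_0$ be the point mass at $0$, and let $F_1^*$ be the point mass at $1/2$. Obtain $G_1$ by moving mass $1/4$ to $-\tau$, and take $\theta=1/2-\tau$. By (8),

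$$\mathcal R_{n_0,0}(\mathcal H)=0,\qquad\mathcal R_{n_1,1}(\mathcal H)=(1/2+\tau)/8.$$

The AUC and KS losses equal $1/4$, and their margin-adjusted sample versions vanish. Also $\widehat\omega_0=\widehat\omega_1=1$, so the two terms in the minimum coincide. Since $\mathcal R_{n_1,1}(\mathcal H)/\theta\to1/8$ as $\tau\to0$, the constant must be at least $2$.

For P@k, take equally likely labels and $\alpha=3/4$. Then $t_\alpha=0$, and $\widehat t_\alpha=0$ with probability tending to one. The gap converges in probability to $1/8$, and $\mathcal R_n(\mathcal H)=(1/2+\tau)/16$. The same conclusion follows.

Finally, let both $F_y^*$ be uniform on $[-1,1]$. For $a_y\in(0,1]$, obtain $G_y$ by moving the mass of $[0,a_y]$ to $0$. By (8), the complexities are $R_y=a_y^2/8$. The AUC loss rises by

$$\frac{a_0a_1}4+\frac{a_0^2}8+\frac{a_1^2}8=(\sqrt{R_0}+\sqrt{R_1})^2.$$

Let the sample sizes grow, and then let $\theta\to0$. The gap tends to this value, while $\widehat\omega_y/\theta\to1/2$. With $r_y=2R_y$, the second bound in Theorem 1 has the same limit. □

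*Proof of Proposition 3.* The proof adapts a scheme from margin lower bounds for classification (Grønlund et al., 2020): shatter about $\theta^{-2}\log p$ points with margin of order $\theta$, then fit their sampling fluctuations. Write $m=n_1$, and take $C$ large throughout.

*A shattered set.* Let $q$ be a power of two with $1/(96\theta^2)<q\le1/(48\theta^2)$. Put $d=\lfloor\frac12\log_2p\rfloor$ and $N=qd$. Then $2\le N\le m$, and $N$ is of order $\theta^{-2}\log p$.

Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. Let $\mathcal A\subset\{\pm1\}^N$ consist of the vectors

$$a(\ell,x)=s_\ell\,\chi(f(x)),\qquad(\ell,x)\in[d]\times\mathbb F_q,$$

where $s\in\{\pm1\}^d$ and $f$ is a polynomial over $\mathbb F_q$ of degree at most $3$. Then $|\mathcal A|\le2^dq^4\le p-1$.

For uniformly random $f$, the signs $\chi(f(x))$ are uniform and four-wise independent. By (F4), every $u\in\mathbb R^N$ satisfies

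$$\max_{a\in\mathcal A}\langle u,a\rangle\ge\sum_\ell\mathbb E_f\Big|\sum_xu(\ell,x)\chi(f(x))\Big|\ge\frac{\|u\|_1}{\sqrt{3q}}\ge4\theta\|u\|_1.$$

By separation, the convex hull of $\mathcal A$ contains $[-4\theta,4\theta]^N$.

*The distribution and the scores.* Let $J=\lceil2/\omega\rceil\le3/\omega$. In both classes the first feature $Z$ is uniform on $[J]$. A positive example also carries an independent uniform index $I\in[N]$. For each $a\in\mathcal A$ there is a feature equal to $a(I)$ on positives and to $0$ on negatives. Any remaining features are zero.

A $\{-1,0,1\}$-valued feature is the average of two stumps. Hence, for each $v\in\{\pm1\}^N$, some convex combination of stumps equals

$$S=6\theta Z+2\theta\,y\,v_I+\text{const}.$$

The first term uses weight $3\theta(J-1)\le1/2$, the second uses weight $1/2$, and a constant stump takes the rest. Let $\widehat\mu$ be the sample law of $I$, and choose $v_\ell$ to be the sign of $\widehat\mu_\ell-1/N$, with ties sent to $+1$.

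*Spread.* Within a class, scores with different values of $Z$ differ by at least $2\theta$. So $\widehat\omega_y$ is at most the largest frequency of a value of $Z$ in class $y$. By Chebyshev's inequality and a union bound, $\widehat\omega_0,\widehat\omega_1\le2/J\le\omega$ except with probability at most $2J^2/m\le1/4$.

*The gap.* Let $\kappa(z,z')=\mathbf 1_{[z<z']}+\frac12\mathbf 1_{[z=z']}$. At margin $0$ and at margin $\theta$, the loss of a positive $(Z,I)$ against a negative $Z'$ is

$$\kappa(Z,Z')-\tfrac12v_I\mathbf 1_{[Z=Z']}.$$

Let $\widehat\kappa$ be the average of $\kappa$ over positive–negative training pairs. Let $\widehat\pi$ be the sample law of $Z$ among negatives, and let $W=\sum_\ell|\widehat\mu_\ell-1/N|$. Then

$$\mathrm{AUC}(S)-\widehat{\mathrm{AUC}}_\theta(S)=\frac W{2J}+\Big(\frac12-\widehat\kappa\Big)+\frac1{2m}\sum_{y_i=1}v_{I_i}\Big(\widehat\pi(Z_i)-\frac1J\Big).$$

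The first two terms have variance at most $1/m$ by (F2), and the second has mean zero. Given the negatives and all the $I_i$, the summands in the third term are independent, centered and bounded by $1$. That term therefore also has mean zero and variance at most $1/m$. By Chebyshev's inequality, with probability at least $3/4$ the gap is at least $\mathbb EW/(2J)-6/\sqrt m$.

Each count $m\widehat\mu_\ell$ is binomial with variance $\nu\ge m/(2N)\ge1/2$. Its fourth central moment is at most $3\nu^2+\nu\le5\nu^2$. By (F4), $\mathbb EW\ge\sqrt{N/(10m)}$. Consequently, for a universal $c>0$,

$$\frac{\mathbb EW}{2J}\ge2c\,\frac\omega\theta\sqrt{\frac{\log p}m}.$$

Since $\omega/\theta\ge C$, the term $6/\sqrt m$ is at most half of the right side once $C$ is large. Intersecting with the spread event completes the proof. □
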